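\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\bx}{\bm x}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bg}{\bm g}
\newcommand{\be}{\bm e}
\newcommand{\bp}{\bm p}
\newcommand{\br}{\bm r}
\allowdisplaybreaks

\title{A Short Proof of Linear Convergence for Quantized Distributed Optimization under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the quantized gradient tracking and proportional integral algorithms of Xu, Yi, Sun, Shi, Johansson and Yang. The local costs are smooth and possibly nonconvex, and their average satisfies the Polyak--{\L}ojasiewicz condition. We give a short proof that both algorithms converge linearly to a global minimizer. Each algorithm satisfies two scalar inequalities, and one induction turns these into nonsaturation and convergence. The constants are homogeneous in the gains, so the one-bit case follows by rescaling. For gradient tracking we recover the original high data rate theorem with its exact constants. We also show that the original one-bit parameter set for gradient tracking is empty and that the original threshold for the proportional integral algorithm is insufficient, and we prove corrected statements.
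\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the average of their costs by exchanging messages with their neighbors. Over a digital channel each message has finitely many possible values. For average consensus, exact convergence can be retained by quantizing prediction errors on a shrinking scale \cite{Carli,Li}, and one bit suffices when the gain is small \cite{Li}. For strongly convex costs, \cite{Ma} combined this scheme with gradient tracking, while \cite{Magnusson,Michelusi} quantized general contractive iterations.

For nonconvex costs, Xu et al.\ \cite{Xu} studied quantized gradient tracking and proportional integral algorithms under the Polyak--{\L}ojasiewicz (P--{\L}) condition.\footnote{Theorem numbers and constants of \cite{Xu} and \cite{Xu2} refer to the arXiv versions. We have not compared them with the journal versions.} Their first proof uses a $3\times3$ matrix recursion, Perron--Frobenius bounds on its powers, and a convolution estimate. Their second expands a Lyapunov function term by term. Each has its own induction and a limit argument for low data rates.

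The closest other proofs concern more general compressors, in variants of the algorithms that also transmit the initial state. Gradient tracking is treated in \cite[Theorem~7]{Xu2} by a scalar Lyapunov function, with seven upper bounds on the two gains and thirteen auxiliary constants. The proportional integral (primal--dual) method is treated in \cite[Theorem~7]{Yi} and \cite{Wang}. These results are stated under parameter conditions different from those of \cite{Xu}.

This paper makes the following contributions.

(i) We analyze gradient tracking through the \emph{maximum} of the consensus error and a weighted tracking error. This quantity obeys one scalar recursion. A single weight both makes it contract and cancels the gradient term, and only one condition on each gain is needed.

(ii) We analyze the proportional integral algorithm by expanding one square in a fixed inner product. The two algorithms then share the rest of the proof, and the low data rate theorems need no further estimate.

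(iii) We deduce the results of \cite{Xu} from ours and correct those that fail as printed; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Relation to the Results of \cite{Xu}}\label{tab}
\vspace{2mm}
\begin{tabular}{p{0.36\textwidth}p{0.56\textwidth}}
\toprule
Result in \cite{Xu} & This paper\\
\midrule
Proposition 1, Theorem 1, and the estimate in Theorem 2 & Proved with the same constants (Corollary~\ref{cor1}).\\
\midrule
Nonemptiness in Theorem 2 & False for the printed set (Section~\ref{sec:ex}). Valid parameters for every $\K\ge1$ are given in Theorem~\ref{thm2}.\\
\midrule
Proposition 2, Theorems 3 and 4 & False as printed (Section~\ref{sec:ex}). Proved for the same gains, rates and initial scales with two constants changed (Corollary~\ref{cor2}), and for every $\K\ge1$ (Theorem~\ref{thm4}).\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prob} states the problem and Section~\ref{sec:enc} treats the quantizer. Sections~\ref{sec:gt} and~\ref{sec:pi} treat the two algorithms, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. Appendices~\ref{app:use}--\ref{app:thm} contain the whole proof of Theorems~\ref{thm1}--\ref{thm4}. Appendices~\ref{app:c1} and~\ref{app:c2} only compare our constants with those of \cite{Xu}.

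\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. A vector $\bp\in\mathbb R^{nm}$ stacks $n$ blocks in $\mathbb R^m$. We write $\bar\bp$ for the vector obtained by replacing each block by the average of the blocks, and $\tilde\bp=\bp-\bar\bp$. Both maps are orthogonal projections. Let $\mathcal Z=\{\bp:\bar\bp=0\}$. When the time $k$ is omitted, a superscript $+$ denotes time $k+1$.

\section{Problem Formulation}\label{sec:prob}

There are $n\ge2$ agents on a weighted undirected graph with Laplacian $L$ and maximum weighted degree $d$. Agent $i$ holds $f_i:\mathbb R^m\to\mathbb R$, and the goal is to minimize $f=\frac1n\sum_if_i$. We use the assumptions of \cite{Xu}.

\begin{assumption}\label{a1}
The graph is connected.
\end{assumption}
\begin{assumption}
Every $\nabla f_i$ is Lipschitz with constant $L_f>0$.
\end{assumption}
\begin{assumption}
The function $f$ attains its minimum $f^\star$.
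\end{assumption}
\begin{assumption}\label{a4}
There is $\nu>0$ with $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^\star)$ for all $x$.
\end{assumption}

\begin{remark}
Smoothness gives $f^\star\le f(x-\nabla f(x)/L_f)\le f(x)-\|\nabla f(x)\|^2/(2L_f)$. Hence
\begin{equation}\label{eq:pl}
2\nu(f-f^\star)\le\|\nabla f\|^2\le2L_f(f-f^\star).
\end{equation}
Throughout we leave aside constant $f$, for which every point is optimal. Then $\nu\le L_f$.
\end{remark}

We also write $L$ for $L\otimes I_m$. Its kernel is $\mathcal Z^\perp$, and $\|L\bp\|_\infty\le2d\|\bp\|_\infty$. Let $\lambda$ and $\rho$ be its smallest positive and largest eigenvalues. For $\bx=(x_1,\dots,x_n)$ put $F(\bx)=\sum_if_i(x_i)$ and
\[
\bg=\nabla F(\bx),\quad \bg^0=\nabla F(\bar\bx),\quad X=\|\tilde\bx\|,\quad G=\|\bar\bg\|,\quad D=F(\bar\bx)-nf^\star.
\]
The error to be bounded is $\Upsilon=X^2+D$, the squared consensus error plus $n$ times the optimality gap at the average.

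\section{Encoder--Decoder Scheme and Nonsaturation}\label{sec:enc}

The quantizer $Q$ rounds each coordinate to a nearest integer in $\{-\K,\dots,\K\}$. It is \emph{unsaturated} if its argument has maximum norm at most $\K+\frac12$, and then it errs by at most $\frac12$ per coordinate. As in \cite{Xu}, we call $\K=1$ the one-bit case.

Let $\by(k)$ stack all transmitted variables and let $s(k)=s(0)\mu^k$, where $s(0)>0$ and $0<\mu<1$. Senders and receivers keep the same estimate
\begin{equation}\label{eq:enc}
\hat\by(0)=0,\qquad \hat\by(k+1)=\hat\by(k)+s(k)\,Q\Big[\frac{\by(k+1)-\hat\by(k)}{s(k)}\Big].
\end{equation}
Put $\be=\by-\hat\by$ and $E=\|\be\|_\infty$. For each algorithm we will find $W\ge0$, $\theta\in(0,1)$ and $A,B,C>0$ such that
\begin{subequations}\label{eq:two}
\begin{align}
W^+&\le(1-\theta)W+CE^2,\label{eq:dec}\\
\|\by^+-\by\|_\infty&\le A\sqrt W+BE.\label{eq:inc}
\end{align}
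\end{subequations}
The encoder parameters and a radius $R>0$ are then chosen so that
\begin{subequations}\label{eq:par}
\begin{gather}
1-\theta<\mu^2<1,\qquad R^2\ge\frac{C}{4\mu^2(\mu^2-1+\theta)},\label{eq:R}\\
\K\ge AR+\frac{1+B}{2\mu}-\frac12,\label{eq:K}\\
s(0)\ge\max\Big\{\frac{\|\by(1)\|_\infty}{\K+1/2},\ \frac{\sqrt{W(0)}}R,\ \frac{\sqrt{W(1)}}{\mu R}\Big\}.\label{eq:s}
\end{gather}
\end{subequations}
Since $\hat\by(0)=0$, the values $\by(1)$ and $W(1)$ will not depend on $s(0)$, $\mu$ or $\K$.

\begin{proposition}[nonsaturation]\label{prop}
If \eqref{eq:two} and \eqref{eq:par} hold, then the quantizer is never saturated, $W(k)\le R^2s^2(k)$ for all $k\ge0$, and $\by(k)$ converges with error $O(\mu^k)$.

If $A\sqrt{C/\theta}+B\le\frac12$, then \eqref{eq:R} and \eqref{eq:K} hold with $R=\sqrt{C/\theta}$ for every $\K\ge1$ and every $\mu^2\in[1-\theta/2,1)$.
\end{proposition}
\textbf{Proof:} See Appendix~\ref{app:prop}.

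\begin{remark}
This induction and the use of small gains are known from \cite{Li}. A pair of inequalities like \eqref{eq:two} appears for the primal--dual method in \cite[Lemma~3]{Wang}, which builds on \cite{Yi}. Our simplification lies in the derivation of \eqref{eq:two}.
\end{remark}

\section{Gradient Tracking Algorithm with Finite Data Rates}\label{sec:gt}

Algorithm 1 of \cite{Xu} transmits $\by=(\bx,\bu)$. It starts from any $\bx(0)$ with $\bu(0)=\bg(0)$ and iterates
\begin{equation}\label{eq:gt}
\bx^+=\bx-\beta L\hat\bx-\delta\bu,\qquad \bu^+=\bu-\beta L\hat\bu+\bg^+-\bg.
\end{equation}
Put $a=\beta\lambda$, $b=\beta\rho$ and
\[
w=\frac{2\delta}a,\qquad N=\max\{X,\ w\|\tilde\bu\|\},\qquad W=N^2+wD.
\]
Write $w_1=\max\{1,w\}$ and $w_2=\max\{1,1/w\}$, so that $\Upsilon\le w_2W$.

\begin{lemma}\label{lem1}
Let Assumptions~\ref{a1}--\ref{a4} hold and let
\begin{equation}\label{eq:gtgain}
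0<\beta\le\frac1\rho,\qquad 0<\delta\le\frac{\beta\lambda^2}{6\rho L_f}.
\end{equation}
Then \eqref{eq:gt} satisfies \eqref{eq:two} with
\[
\theta=\delta\nu,\qquad A=2bw_2,\qquad B=2\beta d+\sqrt{nm}\,L_fb,\qquad C=\frac{16nm\,b^2w_1^2}{3a}.
\]
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:gt}.

\begin{theorem}[high data rate]\label{thm1}
In the setting of Lemma~\ref{lem1}, choose $\mu,R,\K,s(0)$ by \eqref{eq:par}. Then the quantizer is never saturated and
\[
\Upsilon(k)\le w_2R^2s^2(0)\,\mu^{2k}\qquad(k\ge0).
\]
Moreover, all $x_i(k)$ converge to one global minimizer with error $O(\mu^k)$.
\end{theorem}

\begin{theorem}[low data rate]\label{thm2}
Take any gains satisfying \eqref{eq:gtgain}, with constants $\theta,A,B,C$. Multiply both gains by any $\gamma\in(0,1]$ such that $\gamma(A\sqrt{C/\theta}+B)\le\frac12$. For the new gains, the conclusions of Theorem~\ref{thm1} hold with $R=\sqrt{C/\theta}$ for every $\K\ge1$, every $\mu^2\in[1-\gamma\theta/2,1)$ and every $s(0)$ satisfying \eqref{eq:s}.
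\end{theorem}
\textbf{Proof:} Both theorems are proved in Appendix~\ref{app:thm}.

\medskip
We next recover the statement of \cite{Xu}. Put
\[
\varrho=1-a,\qquad \omega=\frac{1+\varrho^2}{1-\varrho^2},\qquad c=\frac{1-\varrho^2}\omega,\qquad \eta=\delta L_f.
\]
The parameters allowed in \cite[Lemma~1 and Proposition~1]{Xu} satisfy
\begin{equation}\label{eq:old}
b^2<\tfrac12,\qquad 96\eta^2<c^2,\qquad 8\delta<1-2\eta,\qquad 1-\tfrac14\delta\nu\le\bar\rho<\mu^2<1.
\end{equation}
The second condition follows from the requirement $4\delta^2<c_1\Theta_1$ made there, because $\Theta_1\le c_1/(24L_f^2)$ and $0<c_1<c$. The others are immediate. The constants of \cite{Xu} involve a positive Perron eigenvector $\zeta$ of
\[
\Phi=\begin{bmatrix}
1-\frac{c\omega}2&2\omega\delta^2&0\\[1mm]
8\omega L_f^2\big(b^2+\frac{2\eta^2}{1-2\eta}\big)&1-\frac{c\omega}2+8\omega\eta^2&\frac{16\omega L_f^2\delta(2-\delta\nu)}{1-2\eta}\\[1mm]
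\frac12\delta L_f^2&0&1-\frac12\delta\nu
\end{bmatrix}.
\]
They are $h=\sqrt3\max_i\zeta_i/\min_i\zeta_i$ and
\begin{gather*}
\sigma_2=2nm\,\omega b^2\sqrt{1+(1+4L_f^2)^2},\qquad
\sigma_3^2=3\max\{b,\delta\}^2\Big(2+\frac{2\max\{2-\delta\nu,\delta L_f^2\}}{\delta(1-2\eta)}\Big),\\
\vartheta_1=\sigma_3\sqrt h\,R_0+\frac{1+2\beta d}{2\mu}-\frac12,\qquad
\sigma_9=2hR_0^2s^2(0),\qquad\text{where } R_0^2=\frac{\sigma_2}{4\mu^2(\mu^2-\bar\rho)}.
\end{gather*}

\begin{corollary}[Proposition 1 and Theorem 1 of \cite{Xu}]\label{cor1}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\beta,\delta>0$ and $\mu$ satisfy \eqref{eq:old}, and put $\Lambda=(X^2,\|\tilde\bu\|^2,D)$. If $\K\ge\vartheta_1$ and
\[
s(0)\ge\max\Big\{\frac{\|\bx(0)\|_\infty+\delta\|\bu(0)\|_\infty}{\K+1/2},\
\frac{\|\nabla F(\bx(0)-\delta\bu(0))\|_\infty}{\K+1/2},\ \frac{\sqrt{\|\Lambda(0)\|}}{R_0}\Big\},
\]
then the quantizer is never saturated and $\Upsilon(k)\le\sigma_9\mu^{2k}$ for all $k\ge0$.
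\end{corollary}
\textbf{Proof:} See Appendix~\ref{app:c1}.

\begin{remark}
The second threshold $\vartheta_2$ of \cite{Xu} is not needed. Note also that \eqref{eq:old} forces $\delta=O(\beta^2)$, whereas \eqref{eq:gtgain} allows $\delta$ proportional to $\beta$. This is what permits the rescaling in Theorem~\ref{thm2}. The conditions of \cite{Xu2} allow proportional gains as well.
\end{remark}

\section{Proportional Integral Algorithm with Finite Data Rates}\label{sec:pi}

Algorithm 2 of \cite{Xu} transmits only $\by=\bx$. It starts from any $\bx(0)$ and any $\bu(0)\in\mathcal Z$ and, for gains $\xi,\varphi,\sigma>0$, iterates
\begin{equation}\label{eq:pi}
\bx^+=\bx-\xi L\hat\bx-\varphi\bu-\sigma\bg,\qquad \bu^+=\bu+\varphi L\hat\bx.
\end{equation}
Put $t=\xi/\varphi$, $\kappa=\varphi/\sigma$ and $\tau=(1+t)\rho$, and let $P$ be the inverse of $L$ on $\mathcal Z$. For this algorithm define
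\[
\bv=\bu+\tilde\bg^0/\kappa,\qquad N^2=X^2+2\tilde\bx^TP\bv+(1+t)\bv^TP\bv,\qquad W=N^2+D.
\]
This quadratic form is the one used in \cite{Xu}, except that the gradient is evaluated at the average, as in \cite{Yi0,Yi,Wang}, and projected onto $\mathcal Z$.

\begin{lemma}\label{lem2}
Let Assumptions~\ref{a1}--\ref{a4} hold and let
\begin{equation}\label{eq:pigain}
t\lambda\ge5,\qquad \varphi\tau\le\tfrac14,\qquad \kappa\ge\max\{4,\ 8/\lambda,\ 6L_f^2(1+t)^2\}.
\end{equation}
Then $\Upsilon\le\frac54W$, and \eqref{eq:pi} satisfies \eqref{eq:two} with
\[
\theta=\sigma\nu,\qquad A=\tfrac32\xi\rho+\varphi\sqrt\rho,\qquad B=2\xi d,\qquad C=5nm\,\varphi\tau.
\]
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:pi}.

\begin{theorem}[high data rate]\label{thm3}
In the setting of Lemma~\ref{lem2}, choose $\mu,R,\K,s(0)$ by \eqref{eq:par}. Then the quantizer is never saturated and
\[
\Upsilon(k)\le\tfrac54R^2s^2(0)\,\mu^{2k}\qquad(k\ge0).
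\]
Moreover, all $x_i(k)$ converge to one global minimizer with error $O(\mu^k)$.
\end{theorem}

\begin{theorem}[low data rate]\label{thm4}
Take any gains satisfying \eqref{eq:pigain}, with constants $\theta,A,B,C$. Multiply all three by any $\gamma\in(0,1]$ such that $\gamma(A\sqrt{C/\theta}+B)\le\frac12$. For the new gains, the conclusions of Theorem~\ref{thm3} hold with $R=\sqrt{C/\theta}$ for every $\K\ge1$, every $\mu^2\in[1-\gamma\theta/2,1)$ and every $s(0)$ satisfying \eqref{eq:s}.
\end{theorem}
\textbf{Proof:} Both theorems are proved in Appendix~\ref{app:thm}.

\medskip
Theorem 3 of \cite{Xu} asserts $\Upsilon(k)\le\epsilon_9\mu^{2k}$ when $\epsilon_3<\mu^2<1$ and $\K\ge\Omega$, where
\[
\Omega=\epsilon_1R_1+\frac{1+2\xi d}{2\mu}-\frac12,\qquad
\epsilon_9=\frac{R_1^2s^2(0)}{\epsilon_{10}},\qquad
R_1^2=\frac{nm\,\epsilon_2}{4\mu^2(\mu^2-\epsilon_3)}.
\]
The $\epsilon_i$ are defined in \cite[Proposition~2]{Xu}. Appendix~\ref{app:c2} lists all that we use about them.

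\begin{corollary}[Proposition 2 and Theorem 3 of \cite{Xu}, corrected]\label{cor2}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $\xi,\varphi,\sigma,\mu,s(0)$ be as in \cite[Proposition~2]{Xu}. If
\[
\K\ge4\sqrt{\epsilon_1}\,R_1+\frac{1+2\xi d}{2\mu}-\frac12,
\]
then the quantizer is never saturated and $\Upsilon(k)\le5\epsilon_9\mu^{2k}$ for all $k\ge0$.
\end{corollary}
\textbf{Proof:} See Appendix~\ref{app:c2}.

\begin{remark}
In \cite{Xu}, the factor $\epsilon_1$ is moved out of a square root without taking its root. The next section shows that the threshold has to change. We do not claim that the numerical factors $4$ and $5$ are necessary.
\end{remark}

\section{Counterexamples}\label{sec:ex}

First, consider the set $\Pi$ of \cite[Theorem~2]{Xu}, which is asserted there to be nonempty for every $\K\ge1$. Its members satisfy \eqref{eq:old} and $\vartheta_1\le\K$. The bounds \eqref{eq:easy} and \eqref{eq:h} below, together with $b\ge a$, give
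\[
\vartheta_1^2>\sigma_3^2hR_0^2\ge\frac{12b^2}\delta\,h\,\frac{\sqrt2\,nm\,b^2}{a\eta}\ge24\sqrt{48}\,nm\,\frac hw>144\,nm.
\]
Thus $\Pi$ is empty whenever $\K\le12\sqrt{nm}$.

Next, we show that \eqref{eq:pi} can fail to reach consensus under the hypotheses of \cite[Theorems~3 and~4]{Xu}. Take two agents joined by an edge of weight one, so $\lambda=\rho=2$. Let $m=80802$ and
\[
p=(101,101,\tfrac12,\dots,\tfrac12),\qquad q=(-100,-100,\tfrac12,\dots,\tfrac12).
\]
Then $p^Tq=0$ and $p+q=\mathbf 1$. For small $\sigma>0$, let $M$ be the symmetric matrix with $Mp=p$, $Mq=(2-\sigma)q$, and $M=0$ on the orthogonal complement of $p$ and $q$. The costs
\[
f_1(x)=f_2(x)=\tfrac12x^TMx-\mathbf 1^Tx/\sigma
\]
satisfy the assumptions with $L_f=2$ and $\nu=1$. Start from $\bu(0)=0$ and $x_1(0)=-x_2(0)=(\frac14,-\frac14,0,\dots,0)\in\ker M$.

In \cite[Proposition~2]{Xu} take $t=\kappa_1=3$, $\kappa=\kappa_2=10^4$, $\kappa_3=2\kappa_2$ and $\varepsilon=1$. For small $\sigma$ the gains are admissible, and the definitions there give $\epsilon_6,\epsilon_7>\sigma$ and $\epsilon_5=7$. Hence $\epsilon_3=1-\sigma/14$, while $\epsilon_1$ and $\epsilon_2$ have orders $\sigma^2$ and $\sigma$. Choose $\mu^2=\epsilon_3+\sigma^4$. Then $R_1^2$ has order $\sigma^{-3}$ and $\Omega\to0$, so $\K=1$ is allowed. The value $s(0)=1$ is allowed too, because the two terms of its lower bound \eqref{eq:olds} are $5/6$ and $O(\sqrt\sigma)$.

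We claim that $\hat x_1(k)=\hat x_2(k)$ for all $k$. If this holds up to time $k$, both agents perform plain gradient descent up to time $k+1$. With $\psi=1-\sigma$, their increment at step $j$ is
\[
(I-\sigma M)^j\mathbf 1=\psi^jp+\psi^{2j}q.
\]
Coordinates $3,\dots,m$ agree for the two agents and so produce equal messages. Let $x$ be coordinate $1$ or $2$ of either agent. Its increments $\psi^j+100\psi^j(1-\psi^j)$ are positive, and they are at least $1$ while $\psi^j\ge0.01$. If $\psi^k\ge0.01$, then $x(k+1)\ge k+\frac34$ and $\hat x(k)\le k$. Otherwise, for small $\sigma$,
\[
x(k+1)\ge-\frac14+\frac1\sigma\Big(99.99-\frac{100}{2-\sigma}\Big)\ge\frac{30}\sigma+1,\qquad
\hat x(k)\le\frac1{1-\mu}\le\frac{30}\sigma.
\]
In both cases the quantizer input exceeds $\frac12$, so both agents send $1$. This proves the claim. Consequently $x_1(k)-x_2(k)$ is constant and $\Upsilon(k)\ge\frac14$ for all $k$.

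\section{Conclusions}\label{sec:con}

Two scalar inequalities and one induction give linear convergence of both quantized algorithms under the P--{\L} condition, and rescaling the gains lowers the data rate to one bit. The argument recovers the high data rate theorem of \cite{Xu} for gradient tracking exactly and gives corrected forms of the other three theorems.

\appendix

\section{Useful Lemma}\label{app:use}

Both algorithms move the average by an inexact gradient step. The following estimate for such a step is standard; see, e.g., \cite{Page}.

\begin{lemma}\label{lem3}
We have $\|\bg-\bg^0\|\le L_fX$ and $\|\bar\bg^0\|^2\le2L_fD$. If $\bar\bx^+=\bar\bx-\alpha\bar\bg$ with $0<\alpha L_f\le\frac13$, then
\begin{equation}\label{eq:desc}
D^+\le(1-\alpha\nu)D+\tfrac\alpha2L_f^2X^2-\tfrac\alpha3G^2.
\end{equation}
\end{lemma}
\textbf{Proof:} The first bound is smoothness, and \eqref{eq:pl} gives $2\nu D\le\|\bar\bg^0\|^2\le2L_fD$. Smoothness of $F$ also gives
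\[
D^+\le D-\alpha\bar\bg^T\bar\bg^0+\tfrac12\alpha^2L_fG^2
=D-\tfrac\alpha2\|\bar\bg^0\|^2+\tfrac\alpha2\|\bar\bg-\bar\bg^0\|^2-\tfrac\alpha2(1-\alpha L_f)G^2,
\]
and \eqref{eq:desc} follows. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:prop}

We show by induction on $k\ge1$ that the $k$th message is unsaturated and $W(k)\le R^2s^2(k)$. Condition \eqref{eq:s} gives the case $k=1$ and the bound on $W(0)$. If the claim holds at $k$, then $E(k)\le s(k-1)/2=s(k)/(2\mu)$. By \eqref{eq:two}, \eqref{eq:R} and \eqref{eq:K},
\begin{align*}
W(k+1)&\le\Big((1-\theta)R^2+\frac C{4\mu^2}\Big)s^2(k)\le R^2s^2(k+1),\\
\|\by(k+1)-\hat\by(k)\|_\infty&\le\Big(AR+\frac{1+B}{2\mu}\Big)s(k)\le(\K+\tfrac12)s(k).
\end{align*}
This is the claim at $k+1$. Now \eqref{eq:inc} shows that the increments of $\by$ are $O(\mu^k)$, so $\by$ converges at that rate.

For the last assertion, $\mu^2\ge1-\theta/2\ge\frac12$ gives $4\mu^2(\mu^2-1+\theta)\ge\theta$, and the right side of \eqref{eq:K} is at most $AR+B+\frac12\le1$. \hfill$\square$

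\section{Proof of Lemma \ref{lem1}}\label{app:gt}

Averaging \eqref{eq:gt} gives $\bar\bu=\bar\bg$ and $\bar\bx^+=\bar\bx-\delta\bar\bg$. By \eqref{eq:gtgain},
\[
a\le b\le1,\qquad \delta=\frac{aw}2,\qquad wL_f\le\frac a{3b}\le\frac13,\qquad \delta\nu\le\delta L_f\le\frac a6.
\]
The number $\mathcal E=b\sqrt{nm}\,E$ bounds both $\|\beta L(\bx-\hat\bx)\|$ and $\|\beta L(\bu-\hat\bu)\|$. Since
\begin{equation}\label{eq:step}
\|\beta L\bx+\delta\bu\|\le bX+\delta\|\tilde\bu\|+\delta G\le\tfrac32bN+\delta G,
\end{equation}
we have $w\|\bg^+-\bg\|\le wL_f\|\bx^+-\bx\|\le\frac a2N+\frac13(\delta G+\mathcal E)$. The map $I-\beta L$ has norm $1-a$ on $\mathcal Z$, so
\begin{align*}
X^+&\le(1-a)X+\tfrac a2N+\mathcal E,\\
w\|\tilde\bu^+\|&\le(1-a)w\|\tilde\bu\|+\tfrac a2N+\tfrac13(\delta G+\mathcal E)+w\mathcal E.
\end{align*}
With $Z=\frac43w_1\mathcal E$, these two bounds give
\begin{equation}\label{eq:N}
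N^+\le(1-\tfrac a2)N+\tfrac13\delta G+Z.
\end{equation}
Convexity of the square, followed by $(x+y)^2\le3x^2+\frac32y^2$, yields
\[
(N^+)^2\le(1-\tfrac a2)N^2+\tfrac2a(\tfrac13\delta G+Z)^2\le(1-\tfrac a2)N^2+\tfrac13w\delta G^2+\tfrac3aZ^2.
\]
Add $w$ times \eqref{eq:desc} with $\alpha=\delta$. The terms in $G^2$ cancel. Since $\frac12w\delta L_f^2\le\frac a{36}$ and $\frac a2-\frac a{36}\ge\delta\nu$,
\begin{equation}\label{eq:W}
W^+\le(1-\delta\nu)W+3Z^2/a,
\end{equation}
which is \eqref{eq:dec}.

By Lemma~\ref{lem3} and the Cauchy--Schwarz inequality, $wG\le\sqrt{\frac23wD}+\frac13N\le\sqrt W$. So the right side of \eqref{eq:step} is at most $2b\sqrt W$, and
\begin{align*}
\|\bx^+-\bx\|_\infty&\le2b\sqrt W+2\beta dE,\\
\|\bu^+-\bu\|_\infty&\le b\|\tilde\bu\|+2\beta dE+L_f(2b\sqrt W+\mathcal E)\le\frac{2b}w\sqrt W+BE.
\end{align*}
This is \eqref{eq:inc}. \hfill$\square$

\section{Proof of Lemma \ref{lem2}}\label{app:pi}

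Averaging \eqref{eq:pi} gives $\bar\bu=0$ and $\bar\bx^+=\bar\bx-\sigma\bar\bg$. Multiplying the lower bounds on $\kappa$ in \eqref{eq:pigain} gives
\begin{equation}\label{eq:kap}
\kappa^2\ge24L_f^2(1+t)^2,\qquad \lambda\kappa^3\ge192L_f^2(1+t)^2.
\end{equation}
In particular $\sigma L_f\le\varphi/4$. Also $\varphi\le\xi\rho/5\le1/20$.

On $\mathcal Z$ we have $tL\ge5I$. Therefore $2|\tilde\bx^TP\bv|\le\frac15X^2+t\,\bv^TP\bv$, and
\begin{equation}\label{eq:norm}
\tfrac45X^2+\bv^TP\bv\le N^2\le(1+2t)S,\qquad\text{where } S=\tilde\bx^T(tL-I)\tilde\bx+\bv^TP\bv\ge4X^2.
\end{equation}
Thus $\Upsilon\le\frac54W$, and $N$ is the norm $\|\bz\|_*$ of $\bz=(\tilde\bx,\bv)$ for an inner product $\langle\cdot,\cdot\rangle_*$ on $\mathcal Z^2$. With $J\bp=(tL\bp,-L\bp)$ and $\Delta=J\tilde\bx+(\bv,0)$, the algorithm reads
\begin{equation}\label{eq:z}
\bz^+=\bz+\varphi(-\Delta+J\tilde\be+\br),\qquad
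\br=\Big(\frac{\tilde\bg^0-\tilde\bg}\kappa,\ \frac{(\tilde\bg^0)^+-\tilde\bg^0}{\kappa\varphi}\Big).
\end{equation}
For $\bp\in\mathcal Z$, the definition of the inner product and $1/t\le\rho/5$ give
\begin{align*}
\langle\bz,J\bp\rangle_*&=\tilde\bx^T(tL-I)\bp-\bv^T\bp,\qquad
\langle\bz,(\bv,0)\rangle_*=\tilde\bx^T\bv+\bv^TP\bv,\\
\|J\bp\|_*^2&=t^2\|L\bp\|^2+(1-t)\bp^TL\bp\le(t+\tfrac15)\rho\;\bp^T(tL)\bp.
\end{align*}
On $\mathcal Z$ we have $tL\le\frac54(tL-I)$ and $I\le\rho P$. The Cauchy--Schwarz inequality then gives
\[
\langle\bz,\Delta\rangle_*=S,\qquad \|\Delta\|_*^2\le\tfrac54\tau S,\qquad
\langle\bz,J\tilde\be\rangle_*\le\sqrt{\tau S}\,\|\tilde\be\|,\qquad \|J\tilde\be\|_*\le\tau\|\tilde\be\|.
\]
The two components of $\br$ have Euclidean norms at most $L_fX/\kappa$ and $L_fG/\kappa^2$. By \eqref{eq:kap} and $4X^2\le S$,
\[
T:=(1+2t)\|\br\|_*^2\le(1+2t)\Big(\frac{L_fX}\kappa+\sqrt{\frac{1+t}\lambda}\,\frac{L_fG}{\kappa^2}\Big)^2
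\le\Big(\frac X{\sqrt{24}}+\frac G{\sqrt{96\kappa}}\Big)^2\le\frac{S+G^2/\kappa}{48},
\]
and $\langle\bz,\br\rangle_*\le\sqrt{ST}$ by \eqref{eq:norm}. Now square \eqref{eq:z} and use $\varphi\tau\le\frac14$:
\begin{align*}
\frac{(N^+)^2-N^2}\varphi
&\le-2S+2\sqrt{\tau S}\,\|\tilde\be\|+2\sqrt{ST}+3\varphi\big(\tfrac54\tau S+\tau^2\|\tilde\be\|^2+T\big)\\
&\le-2S+\big(\tfrac14S+4\tau\|\tilde\be\|^2\big)+\big(\tfrac17S+7T\big)+\big(\tfrac{15}{16}S+\tau\|\tilde\be\|^2+T\big)\\
&\le-\tfrac12S+5\tau\|\tilde\be\|^2+\frac{G^2}{6\kappa}.
\end{align*}
Multiply by $\varphi$ and add \eqref{eq:desc} with $\alpha=\sigma$. The resulting coefficient of $G^2$ is negative. By \eqref{eq:pigain}, \eqref{eq:kap} and \eqref{eq:norm}, we have $\frac\sigma2L_f^2X^2+\sigma\nu N^2\le(\frac1{48}+\frac1{\sqrt6})\varphi S\le\frac12\varphi S$. Hence
\begin{equation}\label{eq:Wpi}
W^+\le(1-\sigma\nu)W+5\varphi\tau\|\tilde\be\|^2,
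\end{equation}
which implies \eqref{eq:dec}.

Finally, $\bx^+-\bx-\xi L\be=-\xi L\tilde\bx-\varphi\bv-\sigma(\bg-\bg^0)-\sigma\bar\bg^0$. By Lemma~\ref{lem3} and \eqref{eq:norm}, its norm is at most
\[
(\xi\rho+\sigma L_f)X+\varphi\sqrt\rho\,N+\sigma\sqrt{2L_fD}\le A\sqrt W,
\]
because $X\le\frac98N$ and both $\sigma$ and $\sigma L_f$ are at most $\xi\rho/20$. This gives \eqref{eq:inc}. \hfill$\square$

\section{Proof of Theorems \ref{thm1}--\ref{thm4}}\label{app:thm}

Proposition~\ref{prop}, with Lemma~\ref{lem1} or Lemma~\ref{lem2}, gives nonsaturation, the bounds on $\Upsilon$, and convergence of $\bx(k)$. At the limit $X=D=0$, so all blocks equal one minimizer. This proves Theorems~\ref{thm1} and~\ref{thm3}.

Multiplying all gains by $\gamma\in(0,1]$ leaves $w$, $t$, $\kappa$ and $\tau$ unchanged. It therefore preserves \eqref{eq:gtgain} and \eqref{eq:pigain} and multiplies each of $\theta,A,B,C$ by $\gamma$. So it multiplies $A\sqrt{C/\theta}+B$ by $\gamma$, and the last part of Proposition~\ref{prop} proves Theorems~\ref{thm2} and~\ref{thm4}. \hfill$\square$

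\section{Proof of Corollary \ref{cor1}}\label{app:c1}

We have $a^2\le c\le2a^2$ and $\omega\ge\max\{1,1/(2a)\}$. With \eqref{eq:old} and $\nu\le L_f$, the definitions give
\begin{equation}\label{eq:easy}
\delta<\frac18,\qquad 4(\mu^2-\bar\rho)\le\eta<\frac{a^2}{\sqrt{24}},\qquad
\sigma_2\ge nm\,b^2\max\Big\{\frac{\sqrt2}a,\,8L_f^2\Big\},\qquad \sigma_3^2\ge\frac{12b^2}\delta.
\end{equation}
In particular $\eta b<a^2/6$, so \eqref{eq:gtgain} holds.

\emph{A lower bound on $h$.} We claim that $\max_i\zeta_i/\min_i\zeta_i\ge\frac34w_1^2w_2^2$, and hence
\begin{equation}\label{eq:h}
2h\ge2.59\,w_1^2w_2^2.
\end{equation}
The third row of $\Phi$ shows that the eigenvalue of $\zeta$ is at least $1-\eta/2$. With $c'=c-\eta/\omega\ge\frac89c$, the first two rows then give
\[
c'\zeta_1\le4\delta^2\zeta_2,\qquad
c'\zeta_2\le16L_f^2\Big(b^2+\frac{2\eta^2}{1-2\eta}\Big)\zeta_1+16\eta^2\zeta_2+8L_f^2\zeta_3.
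\]
The first inequality yields $\zeta_2/\zeta_1\ge\frac89w^{-2}$, which settles the case $w\le1$. If $w>1$, then $a<\frac14$, so $c<\frac18$, $\eta<\frac1{72}$, $\omega>3$ and $c'>0.96c$. The second inequality becomes
\[
0.96c\,\zeta_2\le\Big(\frac{36\eta^2}{c'}+16\eta^2\Big)\zeta_2+8L_f^2\zeta_3\le0.42c\,\zeta_2+8L_f^2\zeta_3.
\]
Thus $\zeta_3/\zeta_2\ge c\delta^2/(16\eta^2)\ge6\delta^2/c\ge\frac34w^2$, as claimed.

We now check \eqref{eq:par} for
\[
R^2=2hR_0^2/w_2\ge2.59\,w_1^2w_2R_0^2.
\]
For this radius the bound in Theorem~\ref{thm1} is exactly $\sigma_9\mu^{2k}$.

\emph{Condition \eqref{eq:R}.} It follows from $C\le4w_1^2\sigma_2$ and $\mu^2-1+\delta\nu\ge4(\mu^2-\bar\rho)>0$.

\emph{Condition \eqref{eq:K}.} Since $w_2\le1/(2\delta)$, we have $AR\le2b\sqrt{h/\delta}\,R_0$. By \eqref{eq:easy}, $\sqrt{nm}\,L_f/(2\mu)\le R_0$. Hence
\[
AR+\frac{\sqrt{nm}\,L_fb}{2\mu}\le3b\sqrt{h/\delta}\,R_0\le\sigma_3\sqrt h\,R_0,
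\]
so $\K\ge\vartheta_1$ suffices.

\emph{Condition \eqref{eq:s}.} At $k=0$ the terms with $\beta$ in \eqref{eq:gt} vanish. Thus $\bx(1)=\bx(0)-\delta\bu(0)$ and $\bu(1)=\nabla F(\bx(1))$, which gives the required bound on $\by(1)$. For this step the derivation of \eqref{eq:N} holds with $\mathcal E=0$ and with $1$ in place of $1-a$. So \eqref{eq:N}, and therefore \eqref{eq:W}, holds with $Z=aN$. This gives $W(1)\le(1+3a)W(0)\le\frac74w_2W(0)$, since $a=2\delta/w\le w_2/4$. Also
\[
W(0)\le\sqrt2\,w_1^2\|\Lambda(0)\|\le\sqrt2\,w_1^2R_0^2s^2(0).
\]
As $\mu^2\ge\frac{23}{24}$ and $\frac74\sqrt2<2.59\cdot\frac{23}{24}$, both $W(0)$ and $W(1)$ are at most $\mu^2R^2s^2(0)$. \hfill$\square$

\section{Proof of Corollary \ref{cor2}}\label{app:c2}

The hypotheses and definitions in \cite[Proposition~2]{Xu} give directly
\begin{gather*}
5/\lambda\le t\le\kappa_1,\qquad \max\{4,\,8/\lambda,\,6L_f^2(1+\kappa_1)^2\}<\kappa_2\le\kappa\le\kappa_3,\\
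2\sigma\kappa_3^2(1+\kappa_1)\rho\le\sigma\eta_2<\varepsilon<\kappa_2/2,\\
\epsilon_1\ge\max\{\xi^2,\xi\varphi\}\rho^2,\qquad \epsilon_2\ge\varphi\tau,\qquad \epsilon_3\ge1-\sigma\nu/2,\qquad 0<\epsilon_{10}\le1,
\end{gather*}
and
\begin{equation}\label{eq:olds}
s(0)\ge\max\Big\{\frac{\|\bx(0)\|_\infty+\varphi\|\bu(0)\|_\infty+\sigma\|\bg(0)\|_\infty}{\K+1/2},\ \frac{\sqrt{W_0}}{R_1}\Big\}.
\end{equation}
Here $W_0=\|\bz'\|_*^2+D+(1+t)G^2/(\rho\kappa^2)$ at $k=0$, where $\bz'=(\tilde\bx,\bu+\tilde\bg/\kappa)$.

The first two lines imply \eqref{eq:pigain}. We apply Theorem~\ref{thm3} with $R=2R_1$. Condition \eqref{eq:R} follows from $C\le5nm\,\epsilon_2$ and $\mu^2-1+\sigma\nu\ge2(\mu^2-\epsilon_3)>0$. Condition \eqref{eq:K} follows from $A\le(\frac32+\frac1{\sqrt5})\sqrt{\epsilon_1}\le2\sqrt{\epsilon_1}$.

For \eqref{eq:s}, the first term of \eqref{eq:olds} takes care of $\bx(1)$. Since $\lambda\kappa^2\ge48L_f^2(1+t)$, at $k=0$ we have
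\[
\|\bz-\bz'\|_*\le X/\sqrt{48}\le\sqrt{5/192}\,\|\bz'\|_*,
\]
so $W(0)\le1.35\,W_0$. As $\be(0)=\bx(0)$, \eqref{eq:Wpi} gives $W(1)\le W(0)+\frac54X^2(0)\le\frac{41}{16}W(0)\le3.5\,W_0$. Since $\mu^2\ge1-\sigma L_f\ge\frac{79}{80}$, both values are at most $\mu^2R^2s^2(0)$. Theorem~\ref{thm3} now gives $\Upsilon(k)\le5R_1^2s^2(0)\mu^{2k}\le5\epsilon_9\mu^{2k}$. \hfill$\square$

\end{document}
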